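# Sampling Sources with Regenerative Error through a Channel with Unknown Delay Statistics: When Is the Regret Logarithmic?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sampling a known source for remote estimation through a stop-and-wait channel whose i.i.d. delays have an unknown law. Logarithmic regret has been proved for the age of information, the Wiener process and the scalar Ornstein-Uhlenbeck (OU) process, each time through an explicit threshold. We treat sources of any dimension whose estimation error regenerates at each sample, under moment and smoothness conditions and a condition that makes sampling worthwhile. Let $\beta(c)$ be the minimum average cost when the delay law is known and each sample costs $c$. A plug-in algorithm has regret $O(\Psi_n+\ln\ln n)$ after $n$ samples, where
$$\Psi_n=\sum_{k=1}^n\big[2\beta(c)-\beta(c+k^{-1/2})-\beta(c-k^{-1/2})\big].$$
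When sufficiently long delays occur, we prove a local minimax lower bound that matches up to a factor $\ln\ln n$. In that case logarithmic local minimax regret is achievable if and only if the second differences of $\beta$ are uniformly at most quadratic. For unbounded delays with finite variance, the local minimax regret is $\Theta(\ln n)$ for stable, nondegenerate vector Gaussian OU processes with independent modes or a sufficiently fast channel. At certain delay laws it is $\Theta(\sqrt n)$ for a shot-noise OU process with the same covariance as a Gaussian one. Every exponent in $(0,1/2)$ occurs for some increasing age penalty and price.

**Index Terms:** Remote estimation, online learning, optimal stopping, minimax regret.

## I. Introduction

A remote monitor needs an accurate view of a process that keeps changing while its samples are in transit. The Age of Information (AoI) [1] measures how old that view is. Under random delay, it can be better to wait before sampling than to keep the channel busy [2], [3].

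A sensor that observes the signal can minimize the estimation error directly. For the Wiener process [4] and the scalar OU process [5], it should sample when the error reaches a threshold. In higher dimensions the sampling region solves a free boundary problem, and its boundary need not be convex even without delay [6].

These rules depend on the delay law, which is seldom known. Online algorithms for AoI were developed in [7], [8]. Tang, Sun and Tassiulas [9] obtained regret $O(\ln n)$ for the Wiener process, together with a minimax converse. Chen, Tang, Wang, Yang and Tassiulas [10], motivated by more general signal models, obtained $O(\ln n)$ for the scalar OU process. All these analyses use an explicit scalar threshold. They leave open whether the rate $\ln n$ belongs to the problem of learning the channel or to these particular signals.

We answer this question for sources whose error regenerates at each sample. The contributions are as follows.

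- **A formula for the regret.** Under Assumptions 1 and 2, one algorithm has regret controlled by the curvature of the known-delay cost as a function of the sampling price (Theorem 1). If long delays occur (Assumption 3), the same quantity bounds the local minimax regret from below, up to a factor $\ln\ln n$ (Theorem 2). An unknown delay law thus costs essentially as much as an error of $k^{-1/2}$ in the price of the $k$-th sample.
- **A criterion for logarithmic regret.** Under the same three assumptions, logarithmic local minimax regret is equivalent to locally bounded curvature. Under the first two, the algorithm always has regret $O(\sqrt n)$, and it has regret $O(\ln n)$ at almost every price (Theorem 3).
- **Exact rates.** For unbounded delays with suitable moments, we obtain $\Theta(\ln n)$ for three classes of vector Gaussian OU processes. We also exhibit instances with rate $\Theta(\sqrt n)$ for a shot-noise OU process, and with every intermediate exponent for age penalties (Theorems 4–6).

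Rates governed by a margin condition are familiar in the newsvendor problem [11], [12] and in data-driven stopping of scalar diffusions [13]. Describing a minimax rate by a modulus goes back to [14]. Here the decision is an arbitrary stopping time and no margin condition is assumed. The main tool, Lemma 2, is a quantitative form of the lattice exchange argument of Topkis [15].

Section II formulates the problem. Section III reduces it to optimal stopping and gives the algorithm. Section IV states the general results, Section V applies them, and Section VI concludes. Proofs are in the appendices.

## II. Problem Formulation

### A. System Model

Sample $k$ is taken at time $S_k$, with $S_1=0$. It is delivered and acknowledged at $R_k=S_k+D_k$. The delays are i.i.d. and independent of the source. The next sample is taken at $S_{k+1}=S_k+L_k$, where $L_k\ge D_k$. We call $[S_k,S_{k+1})$ frame $k$.

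The source is driven by a Lévy process $\xi$ that the sensor observes. Its usual filtration is $(\mathcal F_t)$, and we write $\xi^k_t=\xi_{S_k+t}-\xi_{S_k}$.

### B. Estimation Error

As in [4], [5], [9], [10], the estimator is fixed and uses the latest delivered sample. We say that the error is *regenerative* if the distortion at time $S_k+t$ of the estimate built from sample $k$ equals $\Delta_t(\xi^k)$, for a fixed nonnegative progressively measurable process $\Delta$.

For example, let $dX_t=A(X_t-\mu)dt+d\xi_t$ in $\mathbb R^m$, with estimate $\mu+e^{At}(X_{S_k}-\mu)$. The error is a copy of
$$Z_t=\int_0^te^{A(t-u)}d\xi_u, \tag{1}$$
and any nonnegative function of $Z_t$ can serve as $\Delta_t$. A deterministic $\Delta_t$ is an age penalty.

### C. Optimization Problem

Let $\mathcal H_{k-1}$ consist of $D_1,\dots,D_{k-1}$, the source up to $S_k$, and an independent random seed. A policy $\pi$ chooses $L_k$ as a stopping time of $\xi^k$ that depends measurably on $(\mathcal H_{k-1},D_k)$, with $\mathbb EL_k<\infty$.

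Each sample has a known price $c\ge0$. The price is the Lagrangian form of a sampling frequency constraint, and $c=0$ is the setting of the regret bounds in [9], [10]. Let $\beta_Q=\beta_Q(c)$ be the minimum average cost under a known delay law $Q$, given by (3) below. The regret is
$$\mathcal R_n(\pi,Q)=cn+\mathbb E_Q\sum_{k=1}^n\int_{R_k}^{R_{k+1}}\big(\Delta_{t-S_k}(\xi^k)-\beta_Q\big)dt. \tag{2}$$
For a reference law $P$, define the neighborhoods and the local minimax regret by
$$\mathcal N(r)=\{Q:\ |dQ/dP-1|\le r\},\qquad \mathcal R_n^\star(r)=\inf_\pi\sup_{Q\in\mathcal N(r)}\mathcal R_n(\pi,Q).$$
The policies in this infimum may know $P$. Our algorithm does not.

## III. Problem Resolution

### A. Optimal Stopping Problem Reformulation

Let $q_t(y)$ be a nonnegative, jointly measurable, progressive version of $\mathbb E[\Delta_{t+y}\mid\mathcal F_t]$. Put $q^Q_t=\int q_t(y)Q(dy)$, the distortion predicted one delay ahead.

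Let $\mathcal T_y$ be the set of integrable stopping times $\tau\ge y$. A *rule* selects $\tau\in\mathcal T_D$ measurably in the delay $D$ and has finite mean. Under $\mathbb E_Q$ the delay has law $Q$, and $\mathbb E=\mathbb E_P$. For every real $c$, define
$$\beta_Q(c)=\inf_{\text{rules }\tau}\frac{c+\mathbb E_Q\int_0^\tau q^Q_tdt}{\mathbb E_Q\tau}. \tag{3}$$

**Assumption 1.** There are a separable Hilbert space, a measurable map $\Phi$ into it, a progressive process $\phi$ in it, and a constant $K$ such that
$$q_t(y)=\langle\phi_t,\Phi(y)\rangle,\qquad \|\phi_t\|\le K(1+q_t^P),\qquad \mathbb E\|\Phi(D)\|^2<\infty .$$
The identity is required for $y=0$ and for all $y$ in a set of full $P$-measure. Moreover, $\mathbb ED>0$, the function $\omega(y)=\mathbb E\int_0^y(1+q_t^P)dt$ is finite, and $\mathbb E\,\omega(D)^2<\infty$.

**Assumption 2.** For some $\bar\beta>\beta_P$,
$$\sup_{y\ge0}\ \sup_{\tau\in\mathcal T_y}\mathbb E\int_y^\tau(\bar\beta-q^P_t)dt<\infty .$$

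*Remark 1.* The representation in Assumption 1 is finite dimensional for linear sources with squared error. It also exists if $q_t(\cdot)$ is absolutely continuous, $q_t(0)+|\partial_yq_t(y)|\le K(1+q^P_t)$, and $\mathbb ED^3<\infty$. In that case take $\Phi(y)=(1,(1+u)\mathbf 1_{u\le y})\in\mathbb R\oplus L^2(du)$. Assumption 2 says that waiting indefinitely is strictly worse than sampling.

Define
$$f^Q_t=q^Q_t-\beta_Q,\qquad V_Q(\beta;y)=\inf_{\tau\in\mathcal T_y}\mathbb E\int_0^\tau(q^Q_t-\beta)dt,\qquad I_Q(y)=c+V_Q(\beta_Q;y).$$
The excess cost of $\tau\in\mathcal T_y$ is
$$e_Q(\tau;y)=\mathbb E\int_0^\tau f^Q_tdt-V_Q(\beta_Q;y)\ge0 .$$

**Lemma 1.** *Under Assumptions 1 and 2, there is $r_0\in(0,1/2]$ such that for every $Q\in\mathcal N(r_0)$ and every policy,*
$$\mathcal R_n(\pi,Q)=\sum_{k=1}^n\mathbb E_Q\,e_Q(\tau_k;D_k),$$
*where $\tau_k$ is the stopping time selected given $(\mathcal H_{k-1},D_k)$.*

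The proof is in Appendix B. It extends the frame decompositions of [3]–[5], [10], and it confirms that (3) is the minimum average cost.

### B. Optimal Sampling with a Known Delay Law

By (3), $\beta_Q(\cdot)$ is concave and nondecreasing, with Lipschitz constant at most $1/\mathbb E_QD$. Define
$$\kappa_Q(\varepsilon)=2\beta_Q(c)-\beta_Q(c+\varepsilon)-\beta_Q(c-\varepsilon),\qquad \Psi_n(Q)=\sum_{k=1}^n\kappa_Q(k^{-1/2}).$$
Then $\kappa_Q$ is continuous and nondecreasing on $[0,\infty)$, and
$$0\le\kappa_Q(\varepsilon)\le\varepsilon/\mathbb E_QD. \tag{4}$$

An error in the delay law changes the running cost by an amount that depends on the whole path. The next lemma bounds its effect by that of a constant shift.

**Lemma 2.** *Let $f,\hat f$ be progressive and bounded below, with $|\hat f-f|\le\rho f+\eta$ for constants $\rho\in[0,1/2]$ and $\eta\ge0$. Put*
$$v(x)=\inf_{\tau\in\mathcal T_y}\mathbb E\int_y^\tau(f_t-x)dt$$
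*and suppose $v(4\eta)>-\infty$. If $\hat\tau$ minimizes $\mathbb E\int_y^\tau\hat f_tdt$ over $\mathcal T_y$ to within $\delta$, then*
$$\mathbb E\int_y^{\hat\tau}f_tdt-v(0)\le2v(0)-v(4\eta)-v(-4\eta)+8\delta .$$

The proof is in Appendix C.

### C. Online Algorithm

**Algorithm 1.** Let $\Lambda_k=\ln\ln(k+15)$. In frame $k$:

1. If $D_1+\dots+D_{k-1}=0$, set $L_k=D_k$ and skip the other steps.
2. Let $\hat P$ be the empirical law of $D_1,\dots,D_{k-1}$, and put $\hat f=q^{\hat P}-\beta_{\hat P}(c)$.
3. On observing $D_k=y$, minimize $\mathbb E\int_y^\tau\hat f_tdt$ to within $k^{-2}$, subject to $\mathbb E\int_y^\tau(1+\|\phi_t\|)dt\le\Lambda_k$.
4. Set $L_k=\tau(\xi^k)$.

The search in step 3 runs over the countable subset of $\mathcal T_y$ described in Appendix A, which makes the choice measurable. The constraint limits the damage of a poor estimate, so no prior bound on the delay is needed. Each step uses only the source model and the observed delays. We do not study the computational cost.

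## IV. Theoretical Analysis

Write $\hat\pi$ for Algorithm 1. Constants may depend on the source, $P$ and $c$.

**Theorem 1.** *Under Assumptions 1 and 2, there is $C$ such that*
$$\mathcal R_n(\hat\pi,Q)\le C\big(\Psi_n(Q)+\Lambda_n\big)\qquad\text{for all }n\ge1\text{ and }Q\in\mathcal N(r_0).$$

A converse needs some randomness in the delay, since $\mathcal N(r)=\{P\}$ when $P$ is a point mass.

**Assumption 3.** Under $P$, the ratio $I_P(D)/(1+\|\Phi(D)\|)$ is not essentially bounded above.

*Remark 2.* Assumption 2 gives $I_P(y)\ge(\bar\beta-\beta_P)y-C$. So Assumption 3 holds for every $P$ with unbounded support if $\Phi$ is bounded. The same is true if $\|\Phi(y)\|=O(y)$ as $y\to\infty$ and Assumption 2 holds for every $\bar\beta$.

**Theorem 2.** *Under Assumptions 1–3, for every sufficiently small $r>0$ there is $C$ such that*
$$\mathcal R^\star_n(r)\ge C^{-1}\,i\,\kappa_Q(i^{-1/2})\ln\frac{en}{i} \tag{5}$$
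*for all $Q\in\mathcal N(r/2)$ and all integers $C\le i\le n$. Consequently, for $n\ge16$,*
$$\frac{\sup_{Q\in\mathcal N(r/2)}\Psi_n(Q)}{C\ln\ln n}-C\ \le\ \mathcal R^\star_n(r)\ \le\ C\sup_{Q\in\mathcal N(r)}\Psi_n(Q)+C\ln\ln n. \tag{6}$$

The factor $\ln\ln n$ does not enter the following criterion.

**Theorem 3.** *Let Assumption 1 hold.*

*(a) At every price satisfying Assumption 2, $\sup_{Q\in\mathcal N(r_0)}\mathcal R_n(\hat\pi,Q)=O(\sqrt n)$. At Lebesgue-almost every such price, $\mathcal R_n(\hat\pi,P)=O(\ln n)$.*

*(b) Under Assumptions 2 and 3, $\mathcal R_n^\star(r)=O(\ln n)$ for some $r>0$ if and only if*
$$\sup_{Q\in\mathcal N(r')}\ \sup_{0<\varepsilon\le1}\frac{\kappa_Q(\varepsilon)}{\varepsilon^2}<\infty\qquad\text{for some }r'>0. \tag{7}$$
*When (7) holds, Algorithm 1 attains this rate.*

Theorems 1, 2 and 3 are proved in Appendices D, E and F.

## V. Results for Specific Sources

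In this section, statements about $\mathcal R_n^\star(r)$ hold for every sufficiently small fixed $r>0$.

### A. Vector OU Processes

A *stable linear source* is given by (1) and $\Delta_t=|Z_t|^2$, where $A$ is Hurwitz and $\xi_1$ has mean zero, finite fourth moments and nonsingular covariance $\Sigma$. Put $g(t)=\mathbb E|Z_t|^2$.

**Lemma 3.** *A stable linear source with $0<\mathbb ED^2<\infty$ satisfies Assumption 1. It satisfies Assumption 2 if $\beta_P<g(\infty)$, which is always the case when $c=0$ or $\xi$ is Gaussian. It then satisfies Assumption 3 if $P$ has unbounded support.*

**Theorem 4.** *Consider a Gaussian stable linear source in any dimension, with $0<\mathbb ED^2<\infty$. Suppose that one of the following holds:*

1. *$A$ and $\Sigma$ are diagonal;*
2. *$A$ is normal and $\Sigma=\sigma^2I$;*
3. *$c+\mathbb ED^2/\mathbb ED\le\delta_0$, where $\delta_0>0$ depends only on $(A,\Sigma)$.*

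*Then Algorithm 1 has regret $O(\ln n)$, uniformly on a neighborhood of $P$. If $P$ has unbounded support, then $\mathcal R^\star_n(r)=\Theta(\ln n)$.*

The proofs are in Appendices G and H. They do not require the shape of the sampling region. The case $m=1$, $c=0$ gives a converse for the rate in [10].

### B. Sources with Polynomial Regret

**Theorem 5.** *Let $m=1$, $A=-\theta<0$, $\Delta_t=Z_t^2$ and $c=0$. Let $\xi$ be compound Poisson with rate $0<\nu\le\theta/2$ and equally likely jumps $\pm\sigma/\sqrt\nu$. Let $D_0\ge0$ have unbounded support and finite variance. There is $s>0$ such that, when $P$ is the law of $sD_0$,*
$$\mathcal R_n^\star(r)=\Theta(\sqrt n).$$

This source has the same mean, covariance and estimator as the OU process of [10], and $D_0$ may be exponential or log-normal. Second-order statistics therefore do not determine the cost of learning the channel.

**Theorem 6.** *Let $\gamma>0$ and $\Delta_t=\int_0^t|\sin\pi u|^\gamma du$. Let $P$ be a law on the nonnegative integers with unbounded support and finite fourth moment. There is a price $c\ge0$ at which*
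$$\mathcal R^\star_n(r)=\Theta\big(n^{\gamma/(2\gamma+2)}\big).$$

Theorems 5 and 6 are proved in Appendices I and J.

## VI. Conclusion

For sources with regenerative error satisfying Assumptions 1–3, the known-delay cost curve determines the local minimax regret in the sense of (6). Its curvature decides exactly when the regret is $O(\ln n)$.

We have not removed the factor $\ln\ln n$ in (6). For Gaussian sources outside Theorem 4, we have logarithmic regret only at almost every price. Hard frequency constraints and sources whose error does not regenerate are not covered.

## Appendix A: Lemmas and Notations

Assumptions 1 and 2 are in force in Appendices A–F. The constant $C$ may change from line to line. It never depends on $n$, $k$, $y$, the policy, or $Q\in\mathcal N(r_0)$. We often omit $dt$.

For each integer $N$, the stopping times bounded by $N$ have a countable subset that is dense in probability, because the $\sigma$-field of $\xi$ is countably generated. List the union of these subsets as $\sigma_1=0,\sigma_2,\dots$.

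Our running costs are bounded below, and bounded above by a multiple of $1+q^P$. By truncation and dominated convergence, an unconstrained infimum over $\mathcal T_y$ equals the infimum over $\{y\vee\sigma_j\}$. Taking the first $\delta$-optimal entry gives a choice that is measurable in $y$.

**Lemma 4.** *There are $r_0\in(0,1/2]$ and $\varepsilon_0>0$ such that for $r\le r_0$, $Q\in\mathcal N(r)$ and $\tau\in\mathcal T_y$:*

*(a) $\beta_Q\le\bar\beta$ and $\mathbb E\int_y^\tau(f^Q-2\varepsilon_0)\ge-C$;*

*(b) if $\mathbb E\int_y^\tau(f^Q-\varepsilon_0)\le2$, then $\mathbb E\int_y^\tau(1+q^P+\|\phi\|)\le C$;*

*(c) $|I_Q(y)|\le C(1+\omega(y))$ and $|I_Q(y)-I_P(y)|\le Cr(1+\omega(y))$.*

*Proof.* We have $|q^Q-q^P|\le rq^P$. So (3) gives
$$\frac{(1-r)^2}{1+r}\beta_P\le\beta_Q\le\frac{(1+r)^2}{1-r}\beta_P .$$
Take $\varepsilon_0=(\bar\beta-\beta_P)/4$, and $r_0$ so small that $\beta_Q+2\varepsilon_0\le(1-r_0)\bar\beta$. Then $f^Q-2\varepsilon_0\ge(1-r_0)(q^P-\bar\beta)$, and (a) follows from Assumption 2.

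Subtracting (a) from the hypothesis of (b) gives $\varepsilon_0\mathbb E(\tau-y)\le C$. The hypothesis then bounds $\mathbb E\int_y^\tau q^Q$. Since $q^P\le2q^Q$, Assumption 1 gives (b).

The first bound in (c) follows from (a) and the choice $\tau=y$. For the second, note that $|f^Q-f^P|\le Cr(1+q^P)$. Evaluate each problem at nearly optimal times of the other, to which (b) applies. ∎

Define the convex function
$$G_Q(\beta)=\sup_{\text{rules }\tau}\mathbb E_Q\int_0^\tau(\beta-q^Q).$$
Let $\beta\le\beta_Q+\varepsilon_0$. By Lemma 4(b), a choice that is $1$-optimal for $V_Q(\beta;y)$ at every $y$ has mean between $\ell_{\rm lb}=\mathbb ED/2$ and a constant $\ell_{\rm ub}$. In this range, therefore, $G_Q(\beta)=-\mathbb E_QV_Q(\beta;D)$, and the slopes of $G_Q$ lie in $[\ell_{\rm lb},\ell_{\rm ub}]$.

By (3), $\beta_Q(c')=\sup\{\beta:G_Q(\beta)\le c'\}$. So $\beta_Q(\cdot)$ is the inverse of $G_Q$ near $c$. In particular,
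$$G_Q(\beta_Q)=c,\qquad \mathbb E_QI_Q(D)=0. \tag{8}$$
For $0\le x\le\varepsilon_0$, define the nondecreasing function
$$\Gamma_Q(x)=G_Q(\beta_Q+x)+G_Q(\beta_Q-x)-2c .$$

**Lemma 5.** *For $0\le\varepsilon\le\ell_{\rm lb}\varepsilon_0$,*
$$\Gamma_Q(\varepsilon/\ell_{\rm ub})/\ell_{\rm ub}\le\kappa_Q(\varepsilon)\le\Gamma_Q(\varepsilon/\ell_{\rm lb})/\ell_{\rm lb}.$$

*Proof.* Let $x_\pm=|\beta_Q(c\pm\varepsilon)-\beta_Q|$. Then $\varepsilon/\ell_{\rm ub}\le x_+\le x_-\le\varepsilon/\ell_{\rm lb}$ and $\kappa_Q(\varepsilon)=x_--x_+$. Since $G_Q(\beta_Q\pm x_\pm)=c\pm\varepsilon$,
$$\Gamma_Q(x_+)=G_Q(\beta_Q-x_+)-G_Q(\beta_Q-x_-)\le\ell_{\rm ub}\kappa_Q(\varepsilon),$$
$$\Gamma_Q(x_-)=G_Q(\beta_Q+x_-)-G_Q(\beta_Q+x_+)\ge\ell_{\rm lb}\kappa_Q(\varepsilon).$$
Monotonicity of $\Gamma_Q$ finishes the proof. ∎

We also use a standard quantitative form of the Hsu–Robbins theorem [16].

**Lemma 6.** *Let $Y_j$ be i.i.d. centered vectors in a separable Hilbert space, with $\mathbb E\|Y_1\|^2\le v$. For $x>0$,*
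$$\sum_{k\ge1}\Pr(\|Y_1+\dots+Y_k\|>kx)\le Cv/x^2 .$$

*Proof.* The terms with $k<2v/x^2$ contribute at most $2v/x^2$. For larger $k$, put $Y'=Y_1\mathbf 1\{\|Y_1\|\le kx\}$, so that $\|\mathbb EY'\|\le v/(kx)\le x/2$. Markov's inequality for the fourth moment of the centered truncated sum bounds the $k$-th term by
$$k\Pr(\|Y_1\|>kx)+C(kx)^{-4}\big(k\,\mathbb E\|Y'\|^4+k^2v^2\big).$$
Each of the three parts sums to at most $Cv/x^2$, by $\sum_{k<z}k\le z^2$, $\sum_{k\ge z}k^{-3}\le C/z^2$ and $\sum_{k\ge z}k^{-2}\le C/z$ respectively. ∎

## Appendix B: Proof of Lemma 1

By the strong Markov property, $\xi^k$ is a copy of $\xi$ independent of $(\mathcal H_{k-1},D_k,D_{k+1})$. The distortion accumulated on $[R_k,R_{k+1})$ is $\int_{D_k}^{L_k+D_{k+1}}\Delta_t(\xi^k)dt$.

The integrals of $\Delta(\xi^k)$ over $[0,D_k]$ and $[0,D_{k+1}]$ have the same mean. This mean is finite because $\Delta_t=q_t(0)\le C(1+q_t^P)$ almost surely. We may therefore replace the lower limit by $D_{k+1}$ in expectation, which gives
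$$\mathbb E_Q\int_0^\infty\mathbf 1\{t<L_k\}\Delta_{t+D_{k+1}}(\xi^k)dt=\mathbb E_Q\int_0^{L_k}q^Q_t(\xi^k)dt .$$
Also $\mathbb E_Q(R_{k+1}-R_k)=\mathbb E_QL_k$. So the $k$-th contribution to (2) is $c+\mathbb E_Q\int_0^{L_k}f^Q$. By (8), this equals $\mathbb E_Qe_Q(\tau_k;D_k)$. ∎

## Appendix C: Proof of Lemma 2

Write $J(\tau)=\mathbb E\int_y^\tau f$. Since $(1-\rho)f\le\hat f+\eta$, the value $J(\hat\tau)$ is finite. Fix $\tau\in\mathcal T_y$ with $J(\tau)<\infty$. Comparing $\hat\tau$ with $\hat\tau\wedge\tau$ and with $\hat\tau\vee\tau$ in the problem for $\hat f$ gives
$$(1-\rho)\big(J(\hat\tau)-J(\hat\tau\wedge\tau)\big)\le\delta+\eta\,\mathbb E(\hat\tau-\tau)^+,$$
$$(1+\rho)\big(J(\hat\tau)-J(\hat\tau\vee\tau)\big)\le\delta+\eta\,\mathbb E(\tau-\hat\tau)^+.$$
Divide by $1\mp\rho$ and add. Because $J(\hat\tau\wedge\tau)+J(\hat\tau\vee\tau)=J(\hat\tau)+J(\tau)$, the difference $w=J(\hat\tau)-J(\tau)$ satisfies
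$$w\le4\delta+2\eta\,\mathbb E|\hat\tau-\tau| .$$
Now test $v(4\eta)$ with $\hat\tau\vee\tau$ and $v(-4\eta)$ with $\hat\tau\wedge\tau$:
$$v(4\eta)+v(-4\eta)\le2J(\tau)+w-4\eta\,\mathbb E|\hat\tau-\tau|\le2J(\tau)-w+8\delta .$$
Let $J(\tau)$ decrease to $v(0)$. ∎

## Appendix D: Proof of Theorem 1

Let $\zeta_k$ be the norm of the difference between the empirical mean of $(\Phi(D_j),I_Q(D_j),D_j)$, $j<k$, and its expectation under $Q$. These vectors have second moment at most $C$, by Assumption 1 and Lemma 4(c). Lemma 6 gives
$$\sum_{k=2}^n\Pr(\zeta_k>x)\le\min(n,C/x^2). \tag{9}$$
Call frame $k\ge2$ *good* if $\zeta_k\le1/C_1$ and $\Lambda_k\ge C_1$, where $C_1$ is a sufficiently large constant.

**Frames that are not good.** By (9), their expected number is at most $C$. Since $q^Q\le C\|\phi\|$, the constraint in step 3 and Lemma 4(a) bound the excess cost of any frame by $C\Lambda_k$. These frames contribute at most $C\Lambda_n$.

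**The estimated cost in a good frame.** Put $\rho=2K\zeta_k\le1/2$ and $\rho'=\rho(1+\beta_Q)$. Assumption 1 gives
$$|q^{\hat P}-q^Q|\le\rho(1+q^Q)=\rho f^Q+\rho'.$$
For a rule $\tau$, let $J=c+\mathbb E_{\hat P}\int_0^\tau f^Q$. Since $c\ge0$,
$$(1-\rho)J-\rho'\mathbb E_{\hat P}\tau\ \le\ c+\mathbb E_{\hat P}\int_0^\tau(q^{\hat P}-\beta_Q)\ \le\ (1+\rho)J+\rho'\mathbb E_{\hat P}\tau .$$
Here $\inf_\tau J=\mathbb E_{\hat P}I_Q(D)\in[-\zeta_k,\zeta_k]$ by (8). Also $\mathbb E_{\hat P}\tau\ge\mathbb E_{\hat P}D\ge\ell_{\rm lb}/2$. Dividing by $\mathbb E_{\hat P}\tau$ and taking the infimum gives $|\beta_{\hat P}-\beta_Q|\le C\zeta_k$. Hence
$$|\hat f-f^Q|\le\rho f^Q+\eta,\qquad\eta=C\zeta_k\le\varepsilon_0/4 .$$

**The excess cost in a good frame.** If $\mathbb E\int_y^\tau\hat f\le1$, then $\mathbb E\int_y^\tau(f^Q-2\eta)\le2$. By Lemma 4(b), such a $\tau$ satisfies the constraint in step 3. The selected time is therefore $k^{-2}$-optimal over all of $\mathcal T_y$.

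Apply Lemma 2 with $f=f^Q$. Its function $v(x)$ differs from $V_Q(\beta_Q+x;y)$ by an affine function of $x$. Averaging over $D_k$, which is independent of $\mathcal H_{k-1}$, and using Lemma 5, we get
$$\mathbb E_Q[e_Q(\tau_k;D_k)\mid\mathcal H_{k-1}]\le\Gamma_Q(4\eta)+8k^{-2}\le C\kappa_Q(C_2\zeta_k)+8k^{-2}.$$
The constant $C_2$ does not depend on $C_1$, so we may take $C_1\ge C_2$. By (9),
$$\sum_{k=2}^n\mathbb E_Q\big[\kappa_Q(C_2\zeta_k);\,C_2\zeta_k\le1\big]\le C\int_0^1\min(n,x^{-2})\,d\kappa_Q(x)\le C\Psi_n(Q).$$
The last step uses $\Psi_n(Q)=\int_0^1\min(n,\lfloor x^{-2}\rfloor)\,d\kappa_Q(x)$. Lemma 1 completes the proof. ∎

## Appendix E: Proof of Theorem 2

We construct a line of delay laws along which the optimal cost rises while the predicted distortion barely changes. Moving along this line acts like raising the price.

**Step 1: the perturbation.** By Assumption 3, the set $B=\{I_P\ge N(1+\|\Phi\|)\}$ has positive probability for every $N$. The function
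$$h=\frac{\mathbf 1_B-P(B)}{\mathbb E[I_P\mathbf 1_B]}$$
is bounded. By (8), it satisfies
$$\mathbb Eh=0,\qquad \mathbb E[hI_P]=1,\qquad \|\mathbb E[h\Phi]\|\le(1+\mathbb E\|\Phi\|)/N .$$
Put $a=1/(8\ell_{\rm ub})$. Fix $N$ so large that $\eta:=2K\|\mathbb E[h\Phi]\|\le\min\{1,a/(1+\bar\beta)\}$.

By Lemma 4(c), for all small $r$ we have $\mathbb E[hI_{Q'}]\ge1/2$ for every $Q'\in\mathcal N(r)$. Given $Q\in\mathcal N(r/2)$, define
$$Q_s=Q+s\,hP\in\mathcal N(r),\qquad|s|\le s_0=\min\{1/2,\ r/(2\|h\|_\infty)\}.$$
We abbreviate the index $Q_s$ to $s$. All parameters below lie in $[-s_0,s_0]$.

**Step 2: the running cost decreases along the line.** Let $s'=s+x$ with $x>0$, and put $\rho=\eta x\le1$. Assumption 1 gives
$$|q^{s'}-q^s|\le\rho\big(1+\min(q^s,q^{s'})\big).$$
Let $\tau$ be $\delta$-optimal for $s'$ at every $y$. Then
$$(\beta_s-\beta_{s'})\mathbb E_s\tau\le c+\mathbb E_s\int_0^\tau(q^s-\beta_{s'})\le(1+\rho)(\mathbb E_sI_{s'}+\delta)+\rho(1+\bar\beta)\mathbb E_s\tau .$$
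By (8), $\mathbb E_sI_{s'}=-x\,\mathbb E[hI_{s'}]\le-x/2$. Since $\mathbb E_s\tau\le\ell_{\rm ub}$, letting $\delta\to0$ gives $\beta_{s'}-\beta_s\ge3ax$. Therefore
$$f^{s'}\le(1+\rho)f^s+\rho(1+\beta_s)-3ax\le(1+\rho)f^s-2ax. \tag{10}$$

**Step 3: excess cost and frame length.** For each $j$, take the first time in the list of Appendix A that is $1/j$-optimal for $(s,y)$. Let $\ell_s(y)\le y+C$ be the lower limit of their means. We claim that every $\tau\in\mathcal T_y$ satisfies
$$e_s(\tau;y)\ge ax\big(\mathbb E\tau-\ell_{s+x}(y)\big),\qquad e_{s+x}(\tau;y)\ge ax\big(\ell_s(y)-\mathbb E\tau\big). \tag{11}$$
We may assume that $\tau$ has finite cost. If $\sigma$ is $\delta$-optimal for $s+x$, compare $\tau$ with $\tau\wedge\sigma$ and use (10):
$$e_s(\tau;y)\ge\mathbb E\int_\sigma^{\tau\vee\sigma}f^s\ge\frac{-\delta+2ax\,\mathbb E(\tau-\sigma)^+}{1+\rho}.$$
If $\sigma$ is $\delta$-optimal for $s$, compare $\tau$ with $\tau\vee\sigma$:
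$$e_{s+x}(\tau;y)\ge-\mathbb E\int_{\tau\wedge\sigma}^\sigma f^{s+x}\ge-2\delta+2ax\,\mathbb E(\sigma-\tau)^+.$$
Passing to the limit along subsequences that define $\ell_{s+x}$ and $\ell_s$ proves (11).

Taking $\tau$ nearly optimal for $s$ in (11) shows that $\ell_s(y)$ is nondecreasing in $s$. So is $\lambda(s)=\mathbb E\,\ell_s(D)$. Adding two instances of (11) gives, for every $\tau$,
$$e_{s-x}(\tau;y)+e_{s+2x}(\tau;y)\ge ax\big(\ell_{s+x}(y)-\ell_s(y)\big). \tag{12}$$
Moreover, (11) gives $V_Q(\beta_Q\pm ax;y)\ge V_Q(\beta_Q;y)\mp ax\,\ell_{\pm x}(y)$. Since $Q\le2P$, it follows for $ax\le\varepsilon_0$ that
$$\Gamma_Q(ax)\le2ax\big(\lambda(x)-\lambda(-x)\big). \tag{13}$$

**Step 4: testing.** Fix a policy, and let $E_k(s)$ be its expected excess cost in frame $k$ under $Q_s$. Take $x=k^{-1/2}$.

The $\chi^2$ divergence between $Q_{s+2x}$ and $Q_{s-x}$ is at most $18x^2\|h\|_\infty^2$. The history $\mathcal H_{k-1}$ is a function of $k-1$ delays and of independent randomness whose law does not depend on $s$. Its two laws thus have Kullback–Leibler divergence at most $18\|h\|_\infty^2$.

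By the inequality $\int\min(d\mu,d\mu')\ge\frac12e^{-\mathrm{KL}(\mu\|\mu')}$ [17, Lemma 2.6], these laws have a common part of mass at least $1/C$. Both laws of $D_k$ dominate $P/2$. Hence (12) gives
$$E_k(s-x)+E_k(s+2x)\ge C^{-1}x\big(\lambda(s+x)-\lambda(s)\big).$$

Let $\varepsilon=4/\sqrt j$ with $C\le j\le k$, so that $x\le\varepsilon/4$. Integrate over $s\in[-\varepsilon+x,\varepsilon-2x]$. The right side telescopes, and monotonicity of $\lambda$ and (13) give
$$2\int_{-\varepsilon}^\varepsilon E_k(s)ds\ge C^{-1}x^2\big(\lambda(\varepsilon/2)-\lambda(-\varepsilon/2)\big)\ge\frac{\Gamma_Q(a\varepsilon/2)}{Ck\varepsilon}.$$
The interval $[-\varepsilon,\varepsilon]$ is the same for all $k\ge j$. Sum over $k=j,\dots,n$, divide by its length, and use Lemmas 1 and 5. For a fixed integer $N_1\ge2$,
$$\mathcal R_n^\star(r)\ge C^{-1}j\,\Gamma_Q(2a/\sqrt j)\ln\frac nj\ge C^{-1}j\,\kappa_Q\Big(\frac1{N_1\sqrt j}\Big)\ln\frac nj .$$
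Choosing $j=\lfloor i/N_1^2\rfloor$ proves (5).

Finally, (4) and (5) give
$$\Psi_n(Q)\le C+C\,\mathcal R^\star_n(r)\sum_{i\le n}\frac1{i\ln(en/i)}.$$
The block $n2^{-l-1}<i\le n2^{-l}$ contributes $O(1/(l+1))$ to the sum, so the sum is $O(\ln\ln n)$. Together with Theorem 1, this proves (6). ∎

## Appendix F: Proof of Theorem 3

(a) By (4), $\Psi_n(Q)\le C\sqrt n$. The concave function $\beta_P(\cdot)$ has a second-order expansion at almost every price. At such a price, $\kappa_P(\varepsilon)=O(\varepsilon^2)$ and $\Psi_n(P)=O(\ln n)$. Apply Theorem 1.

(b) Sufficiency follows from Theorem 1. For necessity, we may decrease $r$ until Theorem 2 applies. Taking $n=i^2$ in (5) gives $\kappa_Q(i^{-1/2})\le C/i$ for all large $i$, uniformly over $\mathcal N(r/2)$. Monotonicity of $\kappa_Q$ and (4) give (7). ∎

## Appendix G: Proof of Lemma 3

We have $q_t(y)=|e^{Ay}Z_t|^2+g(y)$. Take $\phi_t=(Z_tZ_t^\top,1)$ and the bounded map $\Phi(y)=(e^{A^\top y}e^{Ay},g(y))$. Then
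$$q_t^P=Z_t^\top MZ_t+\mathbb Eg(D),\qquad M=\mathbb E\,e^{A^\top D}e^{AD}\succ0 .$$
Also $\omega(y)\le(1+g(\infty))y$. This proves Assumption 1.

Let $\mathcal L$ be the generator of $Z$, and put $p(x)=\int_0^\infty x^\top e^{A^\top t}Me^{At}x\,dt$. Then $\mathcal Lp(Z_t)=g(\infty)-q^P_t$. The polynomial $\mathcal L(p^2)$ has the negative definite leading term $-2p(x)x^\top Mx$, so it is bounded above.

For bounded $\tau$ and any starting point $x$, Dynkin's formula therefore gives $\mathbb E_xp(Z_\tau)\le p(x)+\sqrt{C\mathbb E_x\tau}$. For $\beta\le\bar\beta<g(\infty)$, it follows that
$$\mathbb E_x\int_0^\tau(\beta-q^P)=\mathbb E_xp(Z_\tau)-p(x)-(g(\infty)-\beta)\mathbb E_x\tau\le C_0. \tag{14}$$
The Markov property and truncation give Assumption 2 whenever $\beta_P<g(\infty)$.

If $c=0$, the rule $\tau=D$ shows that $\beta_P<g(\infty)$, because $g(t)<g(\infty)$. If $\xi$ is Gaussian, use the first time after $D$ at which $p(Z)\ge c+1$. It has finite mean. Dynkin's formula and Fatou's lemma give $c+\mathbb E\int_0^\tau(q^P-g(\infty))\le-1$, so again $\beta_P<g(\infty)$. Assumption 3 follows from Remark 2. ∎

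## Appendix H: Proof of Theorem 4

In case 2, the symmetric and skew parts $A_s,A_a$ of $A$ commute. The process $e^{-A_at}Z_t$ has the same norm and filtration as $Z_t$. It is an OU process with drift matrix $A_s$ and isotropic noise. Diagonalizing $A_s$ reduces case 2 to case 1.

For $Q$ near $P$, define $M$ and $p$ as in Appendix G with $Q$ in place of $P$, and put
$$u_b(x)=\sup_\tau\mathbb E_x\int_0^\tau(b-Z_t^\top MZ_t)dt .$$
With $b=\beta_Q-\mathbb E_Qg(D)$, the Markov property gives
$$\Gamma_Q(\varepsilon)=\mathbb E_Q\big[(u_{b+\varepsilon}+u_{b-\varepsilon}-2u_b)(Z_D)\big]. \tag{15}$$
At $Q=P$ we have $b>0$, since otherwise $G_P(\beta_P)<0\le c$. For small $r$ and $\varepsilon$, the levels in (15) thus stay in a compact subset of $(0,\infty)$, and (14) holds uniformly. The estimates below are uniform over these levels and over $Q\in\mathcal N(r)$. We write $u=u_b$ for any one of them.

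**Step 1: regularity.** By (14), $0\le u\le C_0$. Let $B$ be a closed ball outside which $x^\top Mx\ge b$. Let $\psi(x)=C_0\chi(x/R)$, where $\chi\ge0$ is smooth, equals $1$ on the unit ball, and vanishes for $|x|\ge2$.

The function $\mathcal L\psi$ is supported in $R\le|x|\le2R$ and is bounded uniformly in $R\ge1$. So for large $R$ we have $\mathcal L\psi\le x^\top Mx-b$ outside $B$, and $\psi=C_0$ on $B$. Dynkin's formula up to the hitting time of $B$, with the strong Markov property, gives $u\le\psi$. Thus $u$ is supported in a fixed ball.

We use the following facts about optimal stopping of a uniformly elliptic diffusion with smooth data in a ball [18, Ch. 16]. The value $u$ belongs to $W^{2,s}$ for all finite $s$, the exit time from $\{u>0\}$ is optimal, and
$$\mathcal Lu=(x^\top Mx-b)\mathbf 1\{u>0\}\quad\text{a.e.} \tag{16}$$
Let $T_b(x)\le C$ be the mean of this exit time.

By the identity in (14), $u+p$ is a supremum of convex functions of $x$. Hence $\nabla^2u\succeq-CI$ and $|\nabla u|\le C$. Equation (16) bounds $\operatorname{tr}(\Sigma\nabla^2u)$, so $\|\nabla^2u\|\le C$. Since $u\ge0$ on $\mathbb R^m$, Taylor's inequality gives
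$$|\nabla u|^2\le Cu. \tag{17}$$

**Step 2: a long wait requires a large gain.** We prove
$$T_b^2\le Cu_b. \tag{18}$$

*Case 1.* Near the origin $u\ge1/C$, as we see by continuing until $Z$ leaves a small ball. So (18) holds there. Elsewhere, after relabeling and reflecting coordinates, we may assume $x_1\ge\varrho$ for a constant $\varrho>0$.

Let $\tau$ be optimal from $x$. Start a second process $Z'$ from $x$ with its first coordinate reduced by $\delta\le\varrho/2$. Drive it by the same noise until $Z_1+Z_1'=0$, and reverse the first noise coordinate afterwards. The new noise is Brownian with covariance $\Sigma$ and generates the same filtration. The other coordinates of $Z$ and $Z'$ agree, and $|Z_1'|\le|Z_1|$ at all times.

Let $\sigma$ be the minimum of $1$ and the first time that $|Z-x|=\varrho/2$. Before $\sigma$ we have $Z_1^2-Z_1'^2\ge\delta/C$. The matrix $M$ is diagonal, so using $\tau$ for $Z'$ and letting $\delta\to0$ gives
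$$|\nabla u(x)|\ge\mathbb E(\tau\wedge\sigma)/C .$$
By Dynkin's formula,
$$\Pr(\tau>\sigma)\le\mathbb E(\tau\wedge\sigma)+4\varrho^{-2}\,\mathbb E|Z_{\tau\wedge\sigma}-x|^2\le C\,\mathbb E(\tau\wedge\sigma).$$
Hence $T_b(x)\le\mathbb E(\tau\wedge\sigma)+C\Pr(\tau>\sigma)\le C|\nabla u(x)|$. Now (17) gives (18).

*Case 3.* Until $\delta_0$ is chosen, constants depend only on $(A,\Sigma)$. We have $\|M-I\|\le C\mathbb ED\le C\delta_0$. The rule $\tau=D+\sqrt c$ shows that the levels satisfy $b\le C\sqrt{\delta_0}$ when $\varepsilon$ is small.

Put $w=x^\top\Sigma^{-1}x$, and fix $k_0>0$ with $k_0(4+m)w\le x^\top Mx$. Let $w_0=b/(k_0m)$ and $\psi=k_0\big((w_0-w)^+\big)^2$. For small $b$, on $\{w<w_0\}$,
$$\mathcal L\psi=k_0\big[4w-2(w_0-w)(m+Ax\cdot\nabla w)\big]\le k_0\big[(4+m)w-mw_0\big]\le x^\top Mx-b .$$
Outside this set, $\mathcal L\psi=0\le x^\top Mx-b$. Thus $u\le\psi\le Cb^2$, and $u$ is supported in $|x|\le C\sqrt b$.

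The constant in (17) now depends only on $(A,\Sigma)$, so $|Ax\cdot\nabla u|\le Cb^{3/2}$. Choose $\delta_0$ so that this is at most $b/4$.

On $\{u>0\}$ the function $u$ is smooth, and $\mathcal L(x\cdot\nabla u)=x\cdot\nabla\mathcal Lu+\operatorname{tr}(\Sigma\nabla^2u)$. By (16),
$$\mathcal L(3u-x\cdot\nabla u)=-x^\top Mx-b+2Ax\cdot\nabla u\le-b/2 .$$
The function $3u-x\cdot\nabla u$ is continuous and vanishes where $u=0$. Dynkin's formula and (17) give $bT_b/2\le3u-x\cdot\nabla u\le C\sqrt u$. This proves (18).

**Step 3: the curvature is bounded.** Evaluating the optimal time for one level at another level gives
$$u_{b+\varepsilon}+u_{b-\varepsilon}-2u_b\le\varepsilon(T_{b+\varepsilon}-T_{b-\varepsilon}).$$
The same comparison gives $u_{b+\varepsilon}\le2\varepsilon T_{b+\varepsilon}$ wherever $u_{b-\varepsilon}=0$. At those points, (18) yields $T_{b+\varepsilon}\le C\varepsilon$.

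The continuation regions are nested, so the strong Markov property gives $T_{b+\varepsilon}-T_{b-\varepsilon}\le C\varepsilon$ everywhere. By (15), $\Gamma_Q(\varepsilon)\le C\varepsilon^2$. Lemma 5 and Theorem 1 give the upper bound.

**Step 4: the curvature is positive.** Suppose that $\Gamma_P(\varepsilon)=0$ for some small $\varepsilon>0$. The function inside (15) is continuous and nonnegative, and $Z_y$ has a positive density for $y>0$. So that function vanishes identically.

Then $u_b\le u_{b+\varepsilon}\le2u_b$, so $u_b$ and $u_{b+\varepsilon}$ are positive on the same nonempty open set $O$. By (16), $\mathcal L(u_{b+\varepsilon}-u_b)=-\varepsilon\mathbf 1_O$. The left side has mean zero under the stationary Gaussian law, which is a contradiction.

By Lemma 5, $\kappa_P(\varepsilon)>0$ for all $\varepsilon>0$. Taking a fixed $i$ in (5) gives $\mathcal R_n^\star(r)=\Omega(\ln n)$. ∎

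## Appendix I: Proof of Theorem 5

Since $c=0$, we may rescale the jumps to $\pm1$. Then $g(\infty)=\nu/(2\theta)$. For $0\le b<g(\infty)$, put
$$u_b(x)=\sup_\tau\mathbb E_x\int_0^\tau(b-Z_t^2)dt .$$
This function is even in $x$, and convex and nondecreasing in $b$. It is bounded in $x$ by the argument for (14). With $w=\mathbb Ee^{-2\theta D}$,
$$G_P\big(wb+\mathbb Eg(D)\big)=w\,\mathbb E\Big[\int_0^D(b-Z_t^2)dt+u_b(Z_D)\Big]. \tag{19}$$
We find a level at which (19) has a corner, and then a delay law for which that level is optimal.

A stopping time is deterministic until the first jump. Conditioning on that jump, as in [19], gives
$$u_b(x)=\sup_{t_0\in[0,\infty]}\int_0^{t_0}e^{-\nu t}H_b(xe^{-\theta t})dt, \tag{20}$$
$$H_b(x)=b-x^2+\frac\nu2\big(u_b(x+1)+u_b(x-1)\big).$$
In particular, $u_b(0)=b/\nu+u_b(1)$.

**The critical level.** Let $b_1=\sup\{b:u_b(1)=0\}$. Convexity and $u_0=0$ give $H_b(x)\le Cb-x^2$ for small $b$. If $Cb\le\nu/(\nu+2\theta)$, every integral in (20) is nonpositive at $x=1$. So $b_1>0$.

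The first time $\tau$ at which $|Z|\ge2$ has finite mean. Starting from $1$, its reward is $\mathbb E[Z_\tau^2-1-(\nu-2\theta b)\tau]/(2\theta)$, which is positive for $b$ near $g(\infty)$. So $b_1<g(\infty)$.

**The corner.** Starting from $0$, we have $\mathbb E|Z_t|\le\nu/\theta$. For a fixed stopping time of the noise, the derivative of the reward in $x$ is therefore at most $|x|/\theta+2\nu/\theta^2$ in absolute value. So $u_b$ is locally Lipschitz with the same bound. For almost every $x\in[0,1]$,
$$H_b'(x)\le-2x+\nu/\theta+2\nu^2/\theta^2\le1-2x .$$
Thus $t\mapsto H_b(e^{-\theta t})$ is nondecreasing up to $t_1=(\ln2)/\theta$. Whenever $u_b(1)>0$, the supremum in (20) at $x=1$ can therefore be restricted to $t_0\ge t_1$.

We have $H_{b'}\ge H_b+b'-b$ for $b'>b$. Taking $b'=b_1+\varepsilon$ and letting $b$ decrease to $b_1$ gives
$$u_{b_1+\varepsilon}(1)\ge\varepsilon\int_0^{t_1}e^{-\nu t}dt .$$
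Since $u_b(1)=0$ for $b\le b_1$, the second difference of $b\mapsto u_b(0)$ at $b_1$ is at least $\varepsilon/C$. The second differences at other points $x$ are nonnegative, and $\Pr(Z_D=0)\ge\mathbb Ee^{-\nu D}>0$. So (19) has a corner at $b_1$ for every delay law.

**The delay law.** For $D=sD_0$ and $b=b_1$, the expectation in (19) is continuous in $s$. It tends to $b_1/\nu>0$ as $s\to0$. It tends to $-\infty$ as $s\to\infty$, because $b_1<g(\infty)$. Choose $s$ at which it vanishes.

Then $\beta_P(0)=wb_1+\mathbb Eg(D)$, so $\Gamma_P(\varepsilon)\ge\varepsilon/C$ for small $\varepsilon$. Assumptions 1–3 hold by Lemma 3. Lemma 5 and (5) with $i=n$ give $\mathcal R_n^\star(r)=\Omega(\sqrt n)$. Theorem 3(a) gives the upper bound. ∎

## Appendix J: Proof of Theorem 6

Write $g(t)=\Delta_t$. For integer $y$ we have $q_t(y)=g(t)+g(1)y$. So Assumption 1 holds with $\Phi(y)=(1,y)$, since $\omega(y)\le C(1+y^2)$. As $g$ is increasing and unbounded, Assumption 2 holds for every $\bar\beta$. Remark 2 gives Assumption 3.

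Put $b=\beta-g(1)\mathbb E_QD$. The optimal time is $\max\{D,g^{-1}(b^+)\}$, so
$$G_Q'(\beta)=\mathbb E_Q\max\{D,g^{-1}(b^+)\}.$$
The function $g^{-1}$ is locally Hölder with exponent $\alpha=1/(1+\gamma)$. Hence $\Gamma_Q(\varepsilon)\le C\varepsilon^{1+\alpha}$ uniformly on $\mathcal N(r_0)$. Lemma 5 and Theorem 1 give $\mathcal R^\star_n(r)=O(n^{(1-\alpha)/2})$.

Choose an integer $t_0$ so large that $\Pr(D\le t_0)>0$ and
$$c:=G_P\big(g(t_0)+g(1)\mathbb ED\big)\ge0 .$$
At this price the optimal level is $b=g(t_0)$. For small $x>0$,
$$G_P'(\beta_P+x)-G'_P(\beta_P)\ge\Pr(D\le t_0)\,g^{-1}(x)\ge x^\alpha/C .$$
So $\Gamma_P(\varepsilon)\ge\varepsilon^{1+\alpha}/C$. Lemma 5 and (5) with $i=n$ give the matching lower bound. Finally, $(1-\alpha)/2=\gamma/(2\gamma+2)$. ∎
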